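# Corrected Generalization Bounds for Large-scale Structured Prediction

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Collective models are often trained on a few large structures, or on a single one. To explain why they generalize, London, Huang and Getoor [8, Theorem 2] state the following bound. Suppose that $\mathcal H$ has uniform collective stability $\beta$, and that the loss is $M$-bounded and $\lambda$-admissible. Then, with probability at least $1-\delta$, every $h\in\mathcal H$ is claimed to satisfy

$$\overline L(h)\le L(h,\mathbf Z)+2\lambda\mathfrak R(\mathcal H,\mathbf Z)+(M+3\lambda\beta)\|\mathbf\Theta\|_\infty\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{1}$$

**This theorem is false as stated, so it has no proof at full strength, simpler or otherwise.** It can fail with probability one, even for i.i.d. data and the 0-1 loss, and no change of constants repairs it. The error lies in the symmetrization step [8, Lemma 4], which is stated without proof.

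In this paper, we give counterexamples and a short proof of a corrected theorem. The correction covers the same fields, classes and losses, but adds two terms: one for dependence in the data and one for long-range influence in the predictor. Neither term can be dropped. When both vanish, we recover (1) with $\ln(1/\delta)$ in place of $\ln(2/\delta)$. Under a natural complexity condition, the corrected rate is $\mathrm O(n^{-1/3})$, and we show that this is optimal.

It is well known that ordinary symmetrization relies on independence [16, Remark 3.4], though we know of no earlier counterexample to (1). The framework of [8] was developed further in [10] and recast in PAC-Bayesian terms in [9]; we make no claim about those papers. The closest positive results, by Dagan et al. [5] and Chen et al. [4], concern non-collective predictors under Dobrushin-type conditions.

Our proof borrows three ideas. Discarding observations to weaken dependence is familiar from blocking [13, 15] and subsampling (see [11] and its references). Maurer and Pontil [12] use mixed second differences to symmetrize nonlinear statistics of independent data. Our interpolation is a Lindeberg-type argument [2] along conditional marginals, in the spirit of localization methods [6].

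## 2 Preliminaries

Let $\mathcal Z\triangleq\mathcal X\times\mathcal Y$ be countable, and let $\mathbf Z=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, be a random field on a graph with nodes $[n]$. A hypothesis is a map $h:\mathcal X^n\to\hat{\mathcal Y}^n$, where $\hat{\mathcal Y}\subseteq\mathbb R$. Given a loss $\ell$, the empirical loss, the risk and the largest generalization gap are

$$L(h,\mathbf Z)\triangleq\frac1n\sum_{i=1}^n\ell(Y_i,h(\mathbf X)_i),\qquad \overline L(h)\triangleq\mathbb E\,L(h,\mathbf Z),\qquad \Phi(\mathbf Z)\triangleq\sup_{h\in\mathcal H}\big[\overline L(h)-L(h,\mathbf Z)\big].$$

**Definition 1** ([8]). A class $\mathcal H$ has *uniform collective stability* $\beta$ if changing one coordinate of $\mathbf x$ moves $h(\mathbf x)$ by at most $\beta$ in the 1-norm, for all $h\in\mathcal H$. A loss is *$M$-bounded* if any two of its values differ by at most $M$. It is *$\lambda$-admissible* if it is $\lambda$-Lipschitz in its second argument.

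Throughout, $\sigma_1,\dots,\sigma_n$ are uniform on $\{\pm1\}$ and $\xi_1,\dots,\xi_n$ are Bernoulli with mean $p\in(0,1]$. These variables are independent of each other and of the data.

**Definition 2.** The *subsampled Rademacher complexity* of $\mathcal H$ is

$$\mathfrak R_p(\mathcal H,\mathbf Z)\triangleq\frac1{pn}\,\mathbb E_{\xi,\sigma}\sup_{h\in\mathcal H}\Big|\sum_{i=1}^n\xi_i\sigma_i\,h(\mathbf X)_i\Big|.$$

We denote its expectation by $\overline{\mathfrak R}_p(\mathcal H)$.

The complexity in (1) is $\mathfrak R=\mathfrak R_1$. Jensen's inequality, applied to the signs of the discarded nodes, gives $\mathfrak R_p\le\mathfrak R/p$. We assume these quantities are finite, since the bounds are otherwise trivial.

We use the contraction inequality [7] in the following form [14, Lemma 26.9]. For $T\subseteq\mathbb R^n$ and $\lambda$-Lipschitz functions $\phi_i$,

$$\mathbb E_\sigma\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le\lambda\,\mathbb E_\sigma\sup_{t\in T}\sum_i\sigma_it_i.\tag{2}$$

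### 2.1 Concentration Inequalities

For each $t$, and each pair of possible values $(\mathbf z,a)$ and $(\mathbf z,b)$ of $(\mathbf Z_{1:t-1},Z_t)$, fix a coupling of the two conditional laws of $\mathbf Z_{t+1:n}$. For $j>t$, let $\theta_{t,j}$ be the supremum, over $\mathbf z,a,b$, of the probability that the coupled fields disagree at $j$. Set $\theta_{t,t}\triangleq1$, and $\theta_{t,j}\triangleq0$ for $j<t$. This defines the *coupling matrix* $\mathbf\Theta$, whose largest row sum is $\|\mathbf\Theta\|_\infty$. Our upper bounds hold for any choice of couplings, including the maximal couplings of [8].

**Theorem 1** (after [3]). *If changing one coordinate changes $f:\mathcal Z^n\to\mathbb R$ by at most $c/n$, then, with probability at least $1-\delta$,*

$$f(\mathbf Z)\le\mathbb Ef(\mathbf Z)+c\,\|\mathbf\Theta\|_\infty\sqrt{\ln(1/\delta)/(2n)}.$$

**Proof** Given $\mathbf Z_{1:t-1}$, the couplings show that $\mathbb E[f(\mathbf Z)\mid\mathbf Z_{1:t}]$ lies in an interval of length at most $(c/n)\sum_j\theta_{t,j}$. Apply the Azuma–Hoeffding inequality to this martingale. ■

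## 3 Generalization

We first refute (1), and then state and prove its replacement.

### 3.1 Counterexamples

Both examples use labels $Y_i\equiv+1$, predictions in $\{\pm1\}$ and the 0-1 loss. Thus $M=1$ and $\lambda=1/2$.

**Theorem 2.** *For every $n$, there are an i.i.d. field and a class with $\beta=2$ such that, on every realization,*

$$\Phi(\mathbf Z)=1/2\qquad\text{and}\qquad\mathfrak R(\mathcal H,\mathbf Z)\le4/\sqrt n.$$

*In particular, (1) fails with probability one when $\delta=1/2$ and $n\ge256$.*

**Proof** Let $\mathbf X$ be uniform on $\{0,1\}^n$, so that maximal couplings give $\|\mathbf\Theta\|_\infty=1$. Write $d$ for the Hamming distance. For each $\mathbf a\in\{0,1\}^n$, define

$$h_{\mathbf a}(\mathbf x)_i\triangleq\begin{cases}-1&\text{if } i\le d(\mathbf a,\mathbf x),\\+1&\text{otherwise.}\end{cases}$$

Changing one input flips exactly one prediction, so $\beta=2$. Since $L(h_{\mathbf a},\mathbf Z)=d(\mathbf a,\mathbf X)/n$, every hypothesis has risk $1/2$. The hypothesis indexed by the observed input has empirical loss zero. Hence $\Phi=1/2$.

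Each sum $\sum_i\sigma_ih_{\mathbf a}(\mathbf X)_i$ is a suffix sum of the signs minus a prefix sum. By Doob's $L^2$ maximal inequality, the largest absolute prefix sum has expectation at most $2\sqrt n$, and the same holds for suffixes. Hence $\mathfrak R\le4/\sqrt n$. For $\delta=1/2$, (1) would therefore give

$$1/2\le\big(4+4\sqrt{\ln2}\big)/\sqrt n<8/\sqrt n,$$

which is false for $n\ge256$. ■

In this example the loss class $\ell\circ\mathcal H$ has Rademacher complexity at most $2/\sqrt n$. This contradicts [8, Lemma 4], which bounds $\mathbb E\Phi$ by twice that complexity.

The version of (1) for $m$ independent structures [8, Corollary 1] fails even without collective inference.

**Example 1.** Let each structure be a single edge, with $X_1=X_2$ uniform on $[4m]$. Let $\mathcal H$ consist of the maps $h(\mathbf x)_i=g(x_i)$ for all $g:[4m]\to\{\pm1\}$. Then $\beta=2$ and $\|\mathbf\Theta\|_\infty=2$. The function $g$ that equals $+1$ exactly on the observed inputs has empirical loss zero and risk at least $3/4$. The two nodes of a structure always receive the same prediction, so $\mathfrak R\le\frac12\mathbb E|\sigma_1+\sigma_2|=\frac12$. The claimed bound implies $3/4\le1/2+4\sqrt{\ln(2/\delta)/m}$, which is false for large $m$.

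### 3.2 Risk Bounds

Theorem 2 shows that stability alone allows a class to memorize the whole input. We therefore also measure how much each prediction depends on distant nodes.

**Definition 3.** A class $\mathcal H$ is *$(D,\eta)$-local* if there are sets $N_i\subseteq[n]$ with $i\in N_i$, and numbers $\eta_i\ge0$ with average $\eta$, such that:

- every node belongs to at most $D$ of the sets $N_i$;
- $|h(\mathbf x)_i-h(\mathbf x')_i|\le\eta_i$ whenever $h\in\mathcal H$ and $\mathbf x,\mathbf x'$ agree on $N_i$.

Every class is $(n,0)$-local, and non-collective classes are $(1,0)$-local. Our main result is the following.

**Theorem 3.** *Let $\mathcal H$ be $(D,\eta)$-local with uniform collective stability $\beta$, and let $\ell$ be $M$-bounded and $\lambda$-admissible. Fix $p\in(0,1]$ and $\delta\in(0,1)$, and put*

$$\kappa\triangleq D\|\mathbf\Theta\|_\infty,\qquad\varepsilon_p\triangleq3Mp(\kappa^2-1)+4\lambda\eta.$$

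*Then each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$:*

$$\overline L(h)\le L(h,\mathbf Z)+2\lambda\mathfrak R_p(\mathcal H,\mathbf Z)+\varepsilon_p+\Big(M+\lambda\beta+\frac{2\lambda\beta}p\Big)\|\mathbf\Theta\|_\infty\sqrt{\frac{\ln(1/\delta)}{2n}},\tag{3}$$

$$\overline L(h)\le L(h,\mathbf Z)+2\lambda\overline{\mathfrak R}_p(\mathcal H)+\varepsilon_p+(M+\lambda\beta)\|\mathbf\Theta\|_\infty\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{4}$$

For independent nodes and a non-collective class, $\varepsilon_p=0$, and (3) with $p=1$ implies (1).

**Corollary 1.** *If the training set consists of $m$ independent copies of $\mathbf Z$, and each hypothesis is applied to each copy separately, then (3) and (4) hold for the combined sample with $mn$ in place of $n$.*

Indeed, the risk and the parameters $\beta,D,\eta$ are unchanged. Coupling the other copies identically also leaves $\|\mathbf\Theta\|_\infty$ unchanged.

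The proof of Theorem 3 takes two lemmas. The first compares the field with independent variables. Let $W_i\triangleq\mathbf Z_{N_i}$, and let $\widetilde W_1,\dots,\widetilde W_n$ be independent, with $\widetilde W_i$ distributed as $W_i$. Both vectors take values in $\mathcal W\triangleq\prod_i\mathcal Z^{N_i}$, where components need not agree on overlaps. A *mixed difference* of $g:\mathcal W\to\mathbb R$ is an expression

$$g(u,v)-g(u',v)-g(u,v')+g(u',v'),$$

in which two distinct components vary and all others are held fixed.

**Lemma 1.** *If $g$ is bounded and its mixed differences are at most $c$ in absolute value, then*

$$\big|\mathbb Eg(\mathbf W)-\mathbb Eg(\widetilde{\mathbf W})\big|\le cn(\kappa^2-1)/2.$$

**Proof** Let $\mu_{t,j}$ be the conditional law of $W_j$ given $\mathbf Z_{1:t}$. The product $\bigotimes_j\mu_{t,j}$ is the law of $\widetilde{\mathbf W}$ when $t=0$, and the point mass at $\mathbf W$ when $t=n$. Fix $t\in[n]$, and define

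$$\nu_j\triangleq\mu_{t,j}-\mu_{t-1,j},\qquad\psi(s)\triangleq\int g\;d\bigotimes_j(\mu_{t-1,j}+s\nu_j),\qquad s\in[0,1].$$

By telescoping, it suffices to show that $|\mathbb E[\psi(1)-\psi(0)]|\le c(\kappa^2-1)/2$.

The function $\psi$ is a polynomial. Given $\mathbf Z_{1:t-1}$, its derivative $\psi'(0)$ is linear in $(\nu_1,\dots,\nu_n)$, and each $\nu_j$ has conditional mean zero. Hence $\mathbb E\psi'(0)=0$.

Put $\gamma_j\triangleq\sum_{l\in N_j}\theta_{t,l}$. By the couplings and a union bound, changing $Z_t$ moves $\mu_{t,j}$ by at most $\gamma_j$ in total variation. Since $\mu_{t-1,j}$ is the average of $\mu_{t,j}$ over $Z_t$, the measure $\nu_j$ is a difference of two probability measures, multiplied by a factor in $[0,\gamma_j]$.

The second derivative of $\psi$ has one term for each ordered pair $j\ne k$. That term integrates $g$ against $\nu_j\otimes\nu_k$ in two components and against probability measures in the rest. It is therefore an average of mixed differences, multiplied by at most $\gamma_j\gamma_k$. Since $\sum_j\gamma_j\le\kappa$ and $\gamma_t\ge\theta_{t,t}=1$,

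$$|\psi''(s)|\le c\sum_{j\ne k}\gamma_j\gamma_k\le c(\kappa^2-1).$$

Taylor's theorem completes the proof. ■

Subsampling makes this comparison useful: the sampled gap scales as $p$, while mixed differences scale as $p^2$.

**Lemma 2.** *Under the assumptions of Theorem 3, $\mathbb E\Phi(\mathbf Z)\le2\lambda\overline{\mathfrak R}_p(\mathcal H)+\varepsilon_p$.*

**Proof** Suppose first that $\eta=0$. Then the loss of $h$ at node $i$ is a function $f_{h,i}(W_i)$. For $\mathbf w\in\mathcal W$, define

$$A(\mathbf w)\triangleq\mathbb E_\xi\sup_h\sum_i\xi_i\big(\mathbb Ef_{h,i}(W_i)-f_{h,i}(w_i)\big),\qquad B(\mathbf w)\triangleq\mathbb E_{\xi,\sigma}\sup_h\sum_i\xi_i\sigma_if_{h,i}(w_i).$$

Classical symmetrization [1] applies to the independent vector $\widetilde{\mathbf W}$. Namely, let $\widetilde{\mathbf W}'$ be an independent copy. Apply Jensen's inequality, and then swap $\widetilde W_i$ with $\widetilde W_i'$ whenever $\sigma_i=-1$. This gives

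$$\mathbb EA(\widetilde{\mathbf W})\le\mathbb E\sup_h\sum_i\xi_i\sigma_i\big(f_{h,i}(\widetilde W_i')-f_{h,i}(\widetilde W_i)\big)\le2\,\mathbb EB(\widetilde{\mathbf W}).$$

For fixed $\xi$ and $\sigma$, changing $w_j$ changes each supremum in $A$ and $B$ by at most $M\xi_j$. Their mixed differences in components $j,k$ are thus at most $2M\min(\xi_j,\xi_k)$, which has mean $2Mp^2$. Lemma 1, with $g=A-2B$ and $c=6Mp^2$, yields

$$\mathbb EA(\mathbf W)\le2\,\mathbb EB(\mathbf W)+3Mp^2n(\kappa^2-1).$$

Jensen's inequality in $\xi$ gives $A(\mathbf W)\ge pn\,\Phi(\mathbf Z)$. Applying (2) on the sampled nodes gives $B(\mathbf W)\le\lambda pn\,\mathfrak R_p(\mathcal H,\mathbf Z)$. Dividing by $pn$ proves the case $\eta=0$.

For general $\eta$, fix any $\mathbf x^0\in\mathcal X^n$. Let $h^\circ(\mathbf x)_i$ be the $i$th prediction of $h$ after the inputs outside $N_i$ are replaced by those of $\mathbf x^0$. The resulting class is $(D,0)$-local, and the preceding argument applies to it because that argument did not use stability. Since $|h^\circ(\mathbf x)_i-h(\mathbf x)_i|\le\eta_i$, the replacement changes $\Phi$ by at most $2\lambda\eta$ and $\mathfrak R_p$ by at most $\eta$. The total cost is $4\lambda\eta$. ■

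**Proof** [Theorem 3] Changing $Z_j$ changes the loss at node $j$ by at most $M$, and the other losses by at most $\lambda\beta$ in total. Hence it changes $\Phi$ by at most $(M+\lambda\beta)/n$. By stability, it changes $\mathfrak R_p$ by at most $\beta/(pn)$. Apply Theorem 1 to $\Phi-2\lambda\mathfrak R_p$ for (3), and to $\Phi$ for (4), bounding the mean by Lemma 2 in each case. ■

## 4 Discussion

Neither part of $\varepsilon_p$ can be removed. Without $4\lambda\eta$, the bound would contradict Theorem 2, taking $N_i=\{i\}$ and $p=1$. Without $3Mp(\kappa^2-1)$, it would contradict Example 1.

To obtain rates, suppose that $M,\lambda,\beta,\kappa$ are bounded and $\eta=0$. If $\overline{\mathfrak R}_1=\mathrm O(n^{-1/2})$, as envisaged in [8], then (4) with $p=n^{-1/4}$ gives the rate $\mathrm O(n^{-1/4})$. Often one has the stronger estimate $\overline{\mathfrak R}_p=\mathrm O((pn)^{-1/2})$. By Cauchy–Schwarz, this holds for linear predictors whose weights and neighborhood features have bounded Euclidean norm. Taking $p=n^{-1/3}$ then gives $\mathrm O(n^{-1/3})$, or $\mathrm O((mn)^{-1/3})$ for $m$ structures. Under this complexity condition, the exponent $1/3$ is optimal.

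**Proposition 1.** *Let $n=k(k+1)^2$ for an integer $k\ge1$. There are a field with $\|\mathbf\Theta\|_\infty\le2$, a $(1,0)$-local class with $\beta=0$, and a loss with $M=1$ and $\lambda=1/2$, such that $\mathfrak R_p\le(pn)^{-1/2}$ for every $p$, while $\mathbb E\Phi\ge n^{-1/3}/16$.*

**Proof** Let the inputs be constant, and split the labels into $k+1$ independent blocks. Each block starts with $k^2$ independent uniform signs, called *sources*, whose sum we write as $kU$. It ends with $k$ signs, called *targets*. Given the sources, the targets are independent with mean $\max\{-1,\min\{U,1\}\}$.

Changing a target does not affect the conditional law of later labels. When a source changes, couple all later sources and blocks identically. The probability that a target is positive then moves by at most $1/k$. Couple the two binomial counts of positive targets maximally. This coupling is monotone, because the likelihood ratio is monotone. Placing the positive targets along a common uniformly random ordering gives a maximal coupling in which each target disagrees with probability at most $1/k$. Hence $\|\mathbf\Theta\|_\infty\le2$.

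Let $\ell(y,\hat y)=(1-y\hat y)/2$ for $\hat y\in\{-1,0,1\}$. Let $\mathcal H$ consist of all hypotheses that predict $0$ on the sources and one sign per block on the targets. Maximizing over these signs and applying Cauchy–Schwarz gives

$$\mathfrak R_p\le\frac{(k+1)\sqrt{pk}}{pn}=\frac1{\sqrt{pn}}.$$

Every hypothesis has risk $1/2$, so $\Phi=\frac1{2n}\sum_b|T_b|$, where $T_b$ is the sum of the targets in block $b$. Since $\mathbb EU^2=1$ and $\mathbb EU^4\le3$,

$$\mathbb E|T_b|\ge k\,\mathbb E\min\{|U|,1\}\ge k\,\mathbb E\big[U^2-U^4/4\big]\ge k/4.$$

Therefore $\mathbb E\Phi\ge1/(8(k+1))\ge n^{-1/3}/16$. ■

By Theorem 1 applied to $-\Phi$, this gap is also $\Omega(n^{-1/3})$ with high probability. The $\mathrm O(n^{-1/2})$ rate announced in [8] thus requires further assumptions, even for non-collective models. For example, Chen et al. [4] obtain it for VC classes when the observations have a common marginal and satisfy Dobrushin's condition. We leave open the best exponent, between $1/4$ and $1/3$, for local classes when the only complexity assumption is $\overline{\mathfrak R}_1=\mathrm O(n^{-1/2})$.
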